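# Fisher Information Suffices for Polynomial-Time Calibration of Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cramér–Rao bound measures how precisely an atom can be located once the dictionary is almost known. It does not say whether the atom can be found without initialization, or whether finding it is tractable. For coherent dictionaries both questions are open beyond special geometries.

We answer them for sparse Bernoulli–Gaussian codes with Gaussian noise bounded away from zero. One algorithm finds, to any inverse-polynomial accuracy, every atom whose Cramér–Rao bound is polynomial. It needs no incoherence, separation, or block structure, and the other atoms may be statistically unresolvable. Every reported direction is certified to lie near a true atom. The running time is polynomial when every direction carries polynomially small signal power, and also when the noise variance is at least a fixed power of the signal power and of $\log n$. For an atom that the algorithm omits, even an oracle-aided estimator cannot improve on the rate $N^{-1/4}$ by more than a factor $O(n)$, where $n$ is the number of atoms and $N$ is a prescribed polynomial sample size.

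The proof characterizes Fisher information by polynomial interpolation of logarithmic degree. It then shows that the corresponding moments can be estimated and decoded in compressed form.

**Index Terms—** dictionary learning, coherent atoms, Cramér–Rao bound, physical-support inference, implicit moment tensors, polynomial-time algorithms

## 1. Introduction

A learned dictionary is physically useful only to the extent that its atoms have been located. In the standard calibration experiment, one observes independent copies of

$$
Y=DX+\xi,\qquad D=(d_1,\dots,d_n)\in\mathbb R^{q\times n}, \tag{1}
$$

where the code $X$ is sparse and unobserved and $\xi$ is noise. The atoms may represent source directions, materials, or cortical locations, and many of them may be nearly parallel.

Peng [1] showed that calibration can be the limiting step in physical-support inference. For one simplex-shaped block of known scale $s$ in fixed dimension, the Fisher information for orientation is of order $s^6$, and this determines the minimax resolution. That analysis uses the algebra of the simplex, and its computational procedure assumes that the truth belongs to a supplied finite bank. Two questions remain. Which atoms of an arbitrary dictionary can be resolved? Can those atoms be found efficiently?

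We show that a local quantity is enough to guarantee global, efficient recovery. In the regimes specified in Section 2, for every dictionary and each of its atoms,

$$
\begin{aligned}
&\text{the information about the atom is at least }n^{-O(1)}\\
\Longleftrightarrow\;&\text{a polynomial of low degree and norm }n^{O(1)}\text{ isolates the atom}\\
\Longrightarrow\;&\text{the atom is found and certified in time }n^{O(1)}.
\end{aligned} \tag{2}
$$

Here low degree means $O(\log n)$ at constant noise. This degree can be necessary, for example when $n^{\Omega(1)}$ atoms share a subspace of dimension $O(\log n)$. The relevant moment tensors then have $q^{\Omega(\log n)}$ entries and cannot be formed.

Our contributions are:

1. We characterize, up to polynomials, the information about one atom of an arbitrary dictionary (Theorem 3.1).
2. We give an algorithm that recovers all informative atoms and whose reports are valid for every geometry (Theorem 3.2).
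3. We prove a statistical lower bound for every atom that the algorithm omits (Theorem 3.4).
4. We deduce polynomial-time learning at every fixed coherence below one with polynomial overcompleteness, and for multiscale blocks with inverse-polynomial separation (Corollary 3.5).

Three lines of earlier work are closest.

- **Statistical limits.** Minimax bounds for dictionary estimation appear in [1–3]. Comparisons between divergences and moment tensors are standard for Gaussian mixtures and orbit recovery [4, 5], and we use the same expansion. Our comparison applies to a product code with a growing number of atoms.

- **Algorithms for overcomplete dictionaries.** Correlation methods assume incoherence or restricted isometry [6, 7]. Sum-of-squares methods allow coherent atoms and dependent supports, but their guarantees take quasi-polynomial time when $\|D\|$ is polynomially large [8, 9]. Fourier PCA is polynomial when a tensor power of constant order is well conditioned [10]. We assume independent supports, but need none of these geometric conditions.

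- **Implicit moments.** Liu and Li [11] introduced sequential compression of high-order moments for mixtures, and Diakonikolas and Kane [12] made it a general method. We use their recursion, followed by a matrix-pencil step [13]. Their method requires a low-variance estimator of the compressed moments. Constructing one for (1), where each observation superposes many atoms, is the main algorithmic step here.

The proofs also borrow the reduction criterion for separable states [14], extrapolation through Markov's polynomial inequality [15, 16], spectral averaging [17], and noise removal by imaginary Gaussian perturbation [18].

## 2. Model and Atom-Level Information

### 2.1 Calibration model

The columns of $D$ have unit norm. The coordinates of $X$ are independent. Each equals zero with probability $1-p$ and is standard Gaussian otherwise. The noise $\xi\sim\mathcal N(0,\nu I_q)$ is independent of $X$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix.

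**Assumption 2.1 (Sparse noisy calibration).** For fixed constants $\gamma\in(0,1]$, $a_0\ge1$ and $\nu_->0$,

$$
2\le q\le n^{a_0},\qquad n^{-a_0}\le p\le n^{-\gamma},\qquad \nu_-\le\nu\le n^{a_0}.
$$

The values $n,p,\nu$ and a bound $\lambda\ge p\|D\|^2$ are supplied.

The *load* $\lambda$ bounds the signal variance in any direction. Put $L=2+\nu$ and

$$
\chi=
\begin{cases}
1,&\lambda\le n^{-\gamma},\\[1mm]
\dfrac{\log(L+\lambda+\log n)}{\log L},&\text{otherwise.}
\end{cases} \tag{3}
$$

Our running time is $n^{O(\chi)}$, which is polynomial in two regimes.

- **Light load:** $\lambda\le n^{-\gamma}$. For a tight frame, this allows $qn^{-\gamma}$ active atoms per signal on average.
- **Large noise:** $\nu\ge(\lambda+\log n)^\gamma$. Here $\chi\le1+1/\gamma$, and the load may be polynomially large.

For any polylogarithmic load, $\chi=O(\log\log n)$.

Throughout, $n$ is sufficiently large. The constants $c,C$ may change between lines. They depend only on $\gamma,a_0,\nu_-$ and the fixed constants in the statement at hand.

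### 2.2 Information about one atom

Let $f$ be the density of $Y$. A tangent $\dot D$ has columns $\dot d_i\perp d_i$, and a dot denotes differentiation along it. Define

$$
\mathsf I(\dot D)=\int\frac{\dot f^2}{f},\qquad
\mathcal I_j(D)=\min\Big\{\mathsf I(\dot D):\ \|\dot D\|_F\le1,\ \|\dot d_j\|\ge1/n\Big\}. \tag{4}
$$

Thus $\mathcal I_j$ is small when a motion of atom $j$ can be concealed by moving the other atoms.

Suppose the Fisher matrix is invertible, and let $\mathrm{CRB}_j$ be the largest eigenvalue of the $j$th diagonal block of its inverse. Then $\|\dot d_j\|^2\le\mathrm{CRB}_j\,\mathsf I(\dot D)$, so

$$
\mathcal I_j(D)\ge\frac1{n^2\,\mathrm{CRB}_j}. \tag{5}
$$

Definition (4) remains useful when the Fisher matrix is singular.

### 2.3 Polynomial separators

Because signs are unidentifiable, we work with the $M=2n$ signed atoms $x_i=d_i$ and $x_{n+i}=-d_i$. Let $w(x)=(1,x)/\sqrt2$, with coordinates indexed by $0,\dots,q$.

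A tensor $\theta$ of order $R$ defines the polynomial $P_\theta(x)=\langle\theta,w(x)^{\otimes R}\rangle$. The *separation defect* of atom $j$ is

$$
\Delta_j(R)=\min_{\|\theta\|\le L^R}\Big(\sum_{i=1}^M\big(P_\theta(x_i)-\mathbf 1\{i=j\}\big)^2\Big)^{1/2}. \tag{6}
$$

**Lemma 2.2 (Amplification).** The defect is nonincreasing in $R$. If $\Delta_j(R)\le1/n$, then $\Delta_j(m(R+2))\le(2/n)^m$ for every integer $m\ge1$.

All proofs are in the Supplementary Material.

## 3. Information, Separation, and Efficient Recovery

### 3.1 Calibration information for arbitrary geometry

The first result converts an infinitesimal property of the likelihood into an interpolation property of the entire atom set.

**Theorem 3.1 (Information and separation).** Under Assumption 2.1, the following hold for every dictionary and every atom $j$.

1. For each $a>0$ there is a constant $A$ such that $\mathcal I_j(D)\ge n^{-a}$ implies $\Delta_j(R)\le1/n$ whenever $L^R\ge n^A$.
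2. For each $A>0$ there is a constant $a$ such that, if $\Delta_j(R)\le1/n$ for some $R$ with $L^R\le n^A$, then $\mathcal I_j(D)\ge n^{-a\chi}$.

The mechanism behind the first part is geometric. If no separator exists, the tensor powers of the atoms satisfy an approximate linear relation. Rotating each atom at a speed equal to its coefficient in that relation leaves the calibration law almost unchanged.

### 3.2 Certified recovery

The next theorem is the main result. The algorithm is not told which atoms are informative.

**Theorem 3.2 (Recovery of every informative atom).** Fix $a,b>0$ and let $\varepsilon=n^{-b}$. Under Assumption 2.1, Algorithm 1 uses $n^{C\chi}$ calibration signals and operations and returns a list $\widehat{\mathcal A}$ of at most $2n$ unit vectors. For every dictionary, with probability at least $1-1/n$:

1. **Validity.** Every member of $\widehat{\mathcal A}$ is within $\varepsilon$ of a signed atom.
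2. **Completeness.** Every atom with $\mathcal I_j(D)\ge n^{-a}$ is within $\varepsilon$ of a member of $\widehat{\mathcal A}$.
3. **Coarse coverage.** Suppose also that $\nu$ is bounded above by a constant, and fix $\varepsilon_0>0$. The algorithm returns a set $\widehat{\mathcal O}$ of unit vectors with a polynomial-time membership test. This set contains every signed atom, and each of its points is within $\varepsilon_0$ of a signed atom.

We count real arithmetic operations, Gaussian draws, and symmetric eigendecompositions of polynomial size.

The report therefore has two resolutions. Informative atoms are located finely, and at bounded noise all other atoms are still confined to a coarse region. Combining the theorem with (5) gives the following consequence.

**Corollary 3.3 (Polynomial Cramér–Rao bounds imply learnability).** In the light-load and large-noise regimes, every dictionary with $\max_j\mathrm{CRB}_j\le n^{O(1)}$ can be learned in polynomial time to any inverse-polynomial Hausdorff accuracy, modulo signs.

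Complete recovery can also be recognized from the output. Suppose the list contains $n$ directions whose pairwise distances, modulo sign, exceed $2\varepsilon$. Validity then matches them one-to-one with the atoms. This supplies a certified dictionary radius for deployment-side inference such as that in [1], without a candidate bank.

### 3.3 A lower bound for omitted atoms

An omission could reflect a weakness of the algorithm or of the data. The next result shows that it always comes with a statistical obstruction.

**Theorem 3.4 (Uninformative atoms have a slow local rate).** If $\mathcal I_j(D)<N^{-1/2}$, there is a dictionary $D'$ with unit columns such that

$$
\|D-D'\|_F\le N^{-1/4},\qquad
\|d_j-d_j'\|\ge\frac{c}{n}N^{-1/4},\qquad
\operatorname{TV}\big(P_D^{\otimes N},P_{D'}^{\otimes N}\big)\le\frac14 .
$$

Take $N=\lfloor n^{2a}\rfloor$. On the event of Theorem 3.2, each omitted atom has such an alternative. Even an estimator told that the dictionary is $D$ or $D'$ then has worst-case expected error at least $cN^{-1/4}/n$ for that atom. The exponent $a$ is arbitrary, and the factor $c/n$ does not depend on it.

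### 3.4 Coherent geometries covered by the theorem

Separators give a direct way to verify the information condition.

**Corollary 3.5 (Multiscale neighborhoods).** Assume light load and bounded $\nu$, and fix $\delta_0\in(0,1]$ and $A>0$. Consider the other signed atoms within distance $\delta_0$ of $d_j$. Suppose they are covered by affine subspaces $E_1,\dots,E_m$, each containing at least one of them, where

$$
0\le m\le A\log n,\qquad \prod_{l=1}^m\operatorname{dist}(d_j,E_l)\ge n^{-A}.
$$

Then $\mathcal I_j(D)\ge n^{-C}$, and $d_j$ is recovered in polynomial time.

Taking $m=0$ covers every dictionary whose coherence is bounded by a constant below one. Taking the subspaces to be points covers neighbors at many different scales. Taking $m=1$ covers simplex blocks as in [1], of any size and with $s\ge n^{-O(1)}$, when the block is a fixed distance from the remaining atoms.

## 4. Compressed Moments for Certified Calibration

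### 4.1 The procedure

We build polynomial feature maps $\psi_\ell$ of dimension at most $M$ that nearly preserve the tensors $w(x_i)^{\otimes\ell}$. Each step estimates

$$
K_{\ell+1}=\sum_{i=1}^M\psi_\ell(x_i)\psi_\ell(x_i)^\top\otimes w(x_i)w(x_i)^\top . \tag{7}
$$

Take $A$ from Theorem 3.1(1), and let $R_0$ be the least positive integer with $L^{R_0}\ge n^A$. Set

$$
\delta=\frac{\varepsilon^2}{n^6\sqrt q},\qquad R=m(R_0+2),\qquad
\tau=\frac{\delta^2L^{-2R}}{2MR},\qquad \eta=\frac{\delta\tau}{6(q+1)}, \tag{8}
$$

where $m$ is a constant integer with $(2/n)^m\le\delta$. For coarse coverage, enlarge $m$ so that $R\ge2\varepsilon_0^{-2}\log(16M)$. The quantities $L^R$, $1/\tau$ and $1/\eta$ are all at most $n^C$.

**Algorithm 1 (Compress, diagonalize, and certify).**

1. Set $\psi_0=1$.
2. For $\ell=0,\dots,R$, use fresh signals to compute a symmetric estimate $\widehat K_{\ell+1}$ with operator-norm error at most $\eta$, as described in Section 4.2. If $\ell<R$, let $U_{\ell+1}$ contain its orthonormal eigenvectors with eigenvalue at least $\tau$. Let $\Lambda_{\ell+1}$ be the diagonal matrix of these eigenvalues, and set
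$$\psi_{\ell+1}(x)=U_{\ell+1}^\top\big(\psi_\ell(x)\otimes w(x)\big).$$
3. Index the blocks of $\widehat K_{R+1}$ by the coordinates of $w$. For $k=1,\dots,q$, set
$$T_k=\Lambda_R^{-1/2}\big(\widehat K_{R+1}^{0k}+\widehat K_{R+1}^{k0}\big)\Lambda_R^{-1/2},\qquad T(v)=\sum_kv_kT_k.$$
4. Draw $g\sim\mathcal N(0,I_q)$ and compute an orthonormal eigenbasis of $T(g)$.
5. For each basis vector $y$, form $\widehat x=(y^\top T_ky)_{k\le q}$. Report $\widehat x/\|\widehat x\|$ if $\|\widehat x\|\ge1-\varepsilon^2/4$.
6. Return also $\widehat{\mathcal O}=\{x:\|x\|=1,\ \psi_R(x)^\top\Lambda_R\psi_R(x)\ge1/4\}$.

The algorithm aborts if a feature dimension exceeds $M$.

### 4.2 Why the compressed moments can be estimated

A typical observation has norm at least of order $\sqrt q$. A polynomial of logarithmic degree can therefore have superpolynomial variance. The features above avoid this because they factor in a special way.

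Call a real matrix pencil $B(x)=B_0+\sum_{k=1}^qx_kB_k$ *balanced* if it has at most $M$ rows and columns and

$$
\sum_{k=0}^qB_k^\top B_k\preceq I,\qquad \sum_{k=0}^qB_kB_k^\top\preceq I. \tag{9}
$$

A *chain of length $t$* is a scalar polynomial that is a product of $t$ balanced pencils.

**Proposition 4.1 (Compression produces chains).** Suppose $\|\widehat K_s-K_s\|\le\eta$ for all $s\le\ell$. Then $\psi_\ell$ has dimension at most $M$, and each of its coordinates is $\sqrt{2M/\tau}$ times a chain of length $\max(\ell,1)$. Moreover, $\psi_\ell(x)=V_\ell w(x)^{\otimes\ell}$, where $V_\ell$ has orthonormal rows and

$$
\sum_{i=1}^M\big\|(I-V_\ell^\top V_\ell)\,w(x_i)^{\otimes\ell}\big\|^2\le2M\ell\tau. \tag{10}
$$

The two inequalities in (9) are exactly what matrix concentration requires. They control both the variance of a chain and the bias caused by simultaneously active atoms.

**Proposition 4.2 (Estimation of chains).** Fix $A,B>0$, and let $F$ be a chain of length $t$ with $L^t\le n^A$. Using $n^{C\chi}$ fresh signals, operations, and evaluations of $F$ at complex points, one can estimate $\sum_{i=1}^MF(x_i)$ to within $n^{-B}$ with probability at least $1-n^{-B}$.

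The estimator only evaluates $F$. It does not need the balanced factorization.

## 5. Discussion and Scope

The equivalence in (2) holds up to polynomials. The exponents are large, and we do not claim the constant-factor optimality that [1] obtains for the simplex. The procedure is a complexity-theoretic construction, and no numerical study is reported.

The results assume independent supports, known $p$ and $\nu$, and noise bounded below. At constant noise and constant load, our running time is $n^{O(\log\log n)}$ rather than polynomial. Atoms that can be localized only at a slow rate such as $N^{-1/4}$ need not be reported. Finally, we address calibration only, and not the search over deployment supports.

## 6. Conclusion

In the light-load and large-noise regimes, coherence creates no superpolynomial computational obstacle to finding an atom whose Fisher information is inverse-polynomial. That information forces a low-degree separator to exist. Sequential compression preserves the separator, and a random matrix pencil extracts the atom with a certificate. The argument works atom by atom, so an unresolved block does not prevent the calibration of informative atoms elsewhere in the dictionary.

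---

# Supplementary Material

## S1. Preliminary Results

### S1.1 Inequalities used without proof

We use three published inequalities. The first two are from [19], and the third is Markov's classical inequality.

**Gaussian series.** Let $B_k$ be fixed matrices with at most $M$ rows and columns, and let $g_k$ be independent standard Gaussians. If $\|\sum B_kB_k^\top\|\le v$ and $\|\sum B_k^\top B_k\|\le v$, then

$$
\mathbb P\Big\{\Big\|\sum g_kB_k\Big\|\ge y\Big\}\le2Me^{-y^2/(2v)}. \tag{S1}
$$

**Matrix Chernoff.** Let $\Sigma$ be a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most one. For $\vartheta>0$,

$$
\mathbb E\operatorname{tr}e^{\vartheta\Sigma}\le q\exp\{(e^\vartheta-1)\|\mathbb E\Sigma\|\}. \tag{S2}
$$

**Markov.** A real polynomial $Q$ of degree at most $r$ satisfies

$$
\sup_{[0,s_0]}|Q'|\le\frac{2r^2}{s_0}\sup_{[0,s_0]}|Q|. \tag{S3}
$$

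### S1.2 Proof of Lemma 2.2

Replacing $\theta$ by $\theta\otimes\sqrt2e_0$ preserves its polynomial, raises the order by one, and multiplies the norm by $\sqrt2\le\sqrt L$. This proves monotonicity.

If $P_\theta$ has defect at most $1/n$, then $P_\theta(x_j)\ge1/2$. The polynomial $(P_\theta/P_\theta(x_j))^m$ has defect at most $(2/n)^m$. Its tensor has order $mR$ and norm at most $L^{m(R+1)}$. Padding it $2m$ times proves the claim. ∎

### S1.3 Consecutive cumulants cannot both vanish

Let $\kappa_r$ be the $r$th cumulant of a Bernoulli$(p)$ variable, and let $S_\ell=\sum_{i\le n}d_i^{\otimes\ell}$. Near $z=0$,

$$
\log\mathbb Ee^{\langle z,DX\rangle}=\sum_{r\ge1}\frac{\kappa_r}{2^rr!}\langle S_{2r},z^{\otimes2r}\rangle. \tag{S4}
$$

At logarithmic orders an individual $\kappa_r$ can be zero. Since $S_{2r}$ is a trace of $S_{2r+2}$, the following lemma is enough for our purposes.

**Lemma S1.** For fixed $A$ and $1\le r\le A\log n$, we have $\max(|\kappa_r|,|\kappa_{r+1}|)\ge cp$.

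*Proof.* Put $\bar p=p/(1-p)\le2n^{-\gamma}$. Expanding $\log(1+\bar pe^x)$ gives

$$
\kappa_r=\sum_{m\ge1}(-1)^{m-1}a_m,\qquad
\kappa_{r+1}=\sum_{m\ge1}(-1)^{m-1}ma_m,\qquad a_m=m^{r-1}\bar p^{\,m}.
$$

The ratios $b_m=a_{m+1}/a_m=\bar p(1+1/m)^{r-1}$ are nonincreasing. If $b_1\le1/2$, then $\kappa_r\ge a_1-a_2\ge p/2$.

Otherwise $r\ge c\log n$. For $m_0=\lceil2A/\gamma\rceil$ we have $b_{m_0}\le2n^{-\gamma/2}$. There is a constant $c'>0$ such that, for $m\le m_0$,

$$
b_{m+1}/b_m=\big(1-(m+1)^{-2}\big)^{r-1}\le n^{-2c'}.
$$

Let $m\le m_0$ be the first index with $b_m<n^{c'}$. Then $b_i\ge n^{c'}$ for $i<m$, and $b_i\le n^{-c'}$ for $i>m$. Hence

$$
\sum_{i\notin\{m,m+1\}}ia_i\le Cn^{-c'}(a_m+a_{m+1}).
$$

Up to errors of this order, $(m+1)\kappa_r-\kappa_{r+1}=\pm a_m$ and $m\kappa_r-\kappa_{r+1}=\pm a_{m+1}$. Thus $a_m+a_{m+1}\le C\max(|\kappa_r|,|\kappa_{r+1}|)$. Finally, $a_m\ge a_1\ge p$. ∎

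## S2. Information and Separation

### S2.1 A linear relation produces a nearly invisible motion

**Lemma S2.** Fix $B>0$. Let $\|\beta\|\le1$, let $\Omega$ be skew-symmetric with $\|\Omega\|\le1$, and set $\dot d_i=\beta_i\Omega d_i$. Suppose that

$$
\Big\|\sum_{i\le n}\beta_id_i^{\otimes\ell}\Big\|\le L^{-R/2}\qquad\text{for every even }\ell<R.
$$

Then $\mathsf I(\dot D)\le C\big(n^CL^{-R/2}+n^{-B}\big)^{2/3}$, with $C$ independent of $R$.

*Proof.* Let $\varphi$ be the density of $\xi$. For real $u$, let $H_u$ be the derivative along $\dot D$ of

$$
\frac12\sum_{i\le n}\big[\varphi(\cdot-ud_i)+\varphi(\cdot+ud_i)\big].
$$

The characteristic function of $DX$ is $\prod_i(1-p)(1+\bar pe^{-\langle\omega,d_i\rangle^2/2})$. Differentiate its logarithm, expand in $\bar p$, and invert the Fourier transform. With $G\sim\mathcal N(0,1)$, this gives

$$
\dot f=\operatorname{Law}(DX)*\sum_{m\ge1}\frac{(-1)^{m-1}\bar p^{\,m}}m\,\mathbb EH_{\sqrt mG}. \tag{S5}
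$$

We bound $H_u$ in two ways. The triangle inequality gives $\|H_u\|_{L^1}\le|u|\sqrt{n/\nu}$.

For the second bound, use $\int\varphi(y-v)\varphi(y-v')/\varphi(y)\,dy=e^{\langle v,v'\rangle/\nu}$. By Cauchy–Schwarz,

$$
\|H_u\|_{L^1}^2\le\int\frac{H_u^2}{\varphi}
=\sum_{\ell\text{ even}}\frac{(u^2/\nu)^\ell}{\ell!}\|\dot S_\ell\|^2 .
$$

The tensor $\dot S_\ell$ is obtained from $\sum_i\beta_id_i^{\otimes\ell}$ by applying $\Omega$ to each mode and summing. The latter tensor has squared norm at most $L^{-R}$ for even $\ell<R$, and at most $n$ for all $\ell$. Therefore $\|\dot S_\ell\|^2\le n(4L)^\ell L^{-R}$ for all even $\ell$. Since $L/\nu\le1+2/\nu_-$,

$$
\|H_u\|_{L^1}\le\sqrt n\,L^{-R/2}e^{Cu^2}.
$$

In (S5), apply the first bound when $m>m_0$ or $G^2>C_1\log n$. For large constants $m_0$ and $C_1$, these terms contribute at most $n^{-B}$. Apply the second bound to the remaining terms. This yields $\|\dot f\|_{L^1}\le n^CL^{-R/2}+n^{-B}$.

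The score is

$$
\sigma(Y)=\frac{\dot f}{f}(Y)=\mathbb E\big[\nu^{-1}\langle\xi,\dot DX\rangle\mid Y\big]. \tag{S6}
$$

Given its support, $X$ is Gaussian, so $\mathbb E\|\dot DX\|^4\le3\|\dot D\|_F^4\le3$. Hence $\mathbb E\sigma^4\le9/\nu^2$. Hölder's inequality gives $\mathbb E\sigma^2\le(\mathbb E|\sigma|)^{2/3}(\mathbb E\sigma^4)^{1/3}$, and $\mathbb E|\sigma|=\|\dot f\|_{L^1}$. ∎

### S2.2 Proof of Theorem 3.1(1)

Write $\Phi c=\sum_{i\le M}c_iw(x_i)^{\otimes R}$. By the minimax theorem,

$$
\Delta_j(R)=\max_{\|c\|\le1}\big(c_j-L^R\|\Phi c\|\big).
$$

It suffices to show that $\|c\|\le1$ and $\|\Phi c\|\le L^{-R}$ imply $|c_j|<1/n$. The identity

$$
\|\Phi c\|^2=2^{-R}\sum_{\ell=0}^R\binom R\ell\Big\|\sum_{i\le M}c_ix_i^{\otimes\ell}\Big\|^2
$$

shows that every tensor on its right has norm at most $L^{-R/2}$. Define

$$
\beta_i=\frac{1+\langle d_i,d_j\rangle}2c_i+\frac{1-\langle d_i,d_j\rangle}2c_{n+i},\qquad i\le n.
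$$

Then $\|\beta\|\le1$ and $\beta_j=c_j$. For even $\ell<R$, the tensor $\sum_i\beta_id_i^{\otimes\ell}$ is the average of $\sum_ic_ix_i^{\otimes\ell}$ and the contraction of $\sum_ic_ix_i^{\otimes(\ell+1)}$ with $d_j$. So $\beta$ satisfies the hypothesis of Lemma S2.

Choose a unit vector $v\perp d_j$ and set $\Omega=vd_j^\top-d_jv^\top$. The resulting tangent has $\|\dot D\|_F\le1$ and $\|\dot d_j\|=|c_j|$. Take $B=2a$ in Lemma S2, and then take $A$ large. We obtain $\mathsf I(\dot D)<n^{-a}$, so (4) forces $|c_j|<1/n$. ∎

### S2.3 Proof of Theorem 3.1(2)

We first bound moment derivatives by the information. We claim that, whenever $L^r\le n^C$ and $u_1,\dots,u_{2r}$ are unit vectors,

$$
|\langle\dot S_{2r},u_1\otimes\dots\otimes u_{2r}\rangle|\le n^{C\chi}\sqrt{\mathsf I(\dot D)}. \tag{S7}
$$

Set $\varrho^2=\gamma(\log n)/L$ under light load, and $\varrho^2=1/(4L+4\lambda)$ otherwise. In both cases $\lambda(e^{2\varrho^2}-1)\le1$. For a unit vector $u$ and complex $|\zeta|\le\varrho$, consider

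$$
\mu(\zeta)=\mathbb Ee^{\zeta\langle u,Y\rangle-\nu\zeta^2/2}
=\prod_i\Big[1+p\big(e^{\zeta^2\langle u,d_i\rangle^2/2}-1\big)\Big].
$$

For $x\in[0,1]$ and $y\ge0$ we have $e^{xy}-1\le x(e^y-1)$. It follows that $|\mu-1|\le e^{1/4}-1<1/2$. It also follows that the integrand has second absolute moment at most $e^{1+3\nu\varrho^2}\le n^C$.

Cauchy–Schwarz against the score gives $|\dot\mu/\mu|\le n^C\sqrt{\mathsf I(\dot D)}$ on the disc. By (S4) and Cauchy's coefficient estimate,

$$
|\kappa_r|\,|\langle\dot S_{2r},u^{\otimes2r}\rangle|
\le n^C(2r/\varrho^2)^r\sqrt{\mathsf I(\dot D)}\le n^{C\chi}\sqrt{\mathsf I(\dot D)}.
$$

Polarization extends this to distinct unit vectors at a cost $e^{2r}\le n^C$. Lemma S1 then proves (S7), after taking a trace of $\dot S_{2r+2}$ if $\kappa_r$ is the smaller cumulant.

Now let $\theta$ attain $\Delta_j(R)\le1/n$. Project it onto the left singular vectors of $\Phi$ with singular value at least $L^{-R}/n$. The result is $\Phi\alpha$ with $\|\alpha\|\le nL^{2R}$. Its polynomial

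$$
P(x)=\sum_{i\le M}\alpha_i\Big(\frac{1+\langle x_i,x\rangle}2\Big)^R
$$

has defect at most $2/n$, and $\|\nabla P\|\le n^C$ on the sphere.

Let $\dot D$ be feasible in (4). Put $v=\dot d_j/\|\dot d_j\|$ and $h(x)=P(x)^m\langle v,x\rangle$. Since $v\perp x_j$, we have $\nabla h(x_j)=P(x_j)^mv$. For $i\ne j$,

$$
\|\nabla h(x_i)\|\le m(2/n)^{m-1}n^C+(2/n)^m.
$$

For a large constant $m$, the derivative of $\sum_{i\le M}h(x_i)$ along $\dot D$ is therefore at least $1/(2n)$.

The polynomial $h$ is a linear combination of products of at most $mR+1$ unit linear forms, with total absolute coefficient at most $n^C$. Products of odd degree cancel between opposite atoms. Hence (S7) bounds the same derivative by $n^{C\chi}\sqrt{\mathsf I(\dot D)}$, which proves the claim. ∎

## S3. Compression and Estimation

### S3.1 Proof of Proposition 4.1

Let $\rho_\ell=\sum_i\psi_\ell(x_i)\psi_\ell(x_i)^\top$. Then $\rho_0=M$ and $\rho_\ell=U_\ell^\top K_\ell U_\ell$ for $\ell\ge1$. Thus $\|\rho_\ell-\Lambda_\ell\|\le\eta$ and $\rho_\ell\succeq(\tau/2)I$. Since $\rho_\ell$ has rank at most $M$, the dimension bound follows.

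Consider one step, and abbreviate $K=K_{\ell+1}$, $U=U_{\ell+1}$ and $\Pi=UU^\top$. Each $w(x_i)$ is a unit vector, so (7) gives

$$
\operatorname{tr}_2K=\rho_\ell,\qquad K\preceq\rho_\ell\otimes I, \tag{S8}
$$

where $\operatorname{tr}_2$ is the partial trace over the second factor. The inequality is the reduction criterion.

Because $\Pi$ is a spectral projector of $\widehat K\succeq-\eta I$,

$$
\Pi K\Pi\preceq\Pi\widehat K\Pi+\eta I\preceq\widehat K+2\eta I\preceq K+3\eta I. \tag{S9}
$$

For $k=0,\dots,q$, define

$$
B_k=2^{-1/2}\rho_{\ell+1}^{1/2}U^\top(I\otimes e_k)\rho_\ell^{-1/2}.
$$

Then $\rho_{\ell+1}^{1/2}\psi_{\ell+1}(x)=B(x)\rho_\ell^{1/2}\psi_\ell(x)$. By (S9) and the equality in (S8),

$$
\sum_kB_k^\top B_k=\tfrac12\rho_\ell^{-1/2}\operatorname{tr}_2(\Pi K\Pi)\rho_\ell^{-1/2}
\preceq\tfrac12\big(1+6(q+1)\eta/\tau\big)I\preceq I.
$$

Also $\sum_kB_kB_k^\top=\frac12\Xi^\top\Xi$, where $\Xi=(\rho_\ell^{-1/2}\otimes I)U\rho_{\ell+1}^{1/2}$. By (S9) and the inequality in (S8),

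$$
\Xi\Xi^\top=(\rho_\ell^{-1/2}\otimes I)\,\Pi K\Pi\,(\rho_\ell^{-1/2}\otimes I)\preceq(1+6\eta/\tau)I\preceq2I.
$$

So $B$ is balanced. Iterating gives

$$
\psi_\ell(x)=\sqrt M\,\rho_\ell^{-1/2}B^{(\ell)}(x)\cdots B^{(1)}(x).
$$

Each row of $\rho_\ell^{-1/2}$ has norm at most $\sqrt{2/\tau}$, and multiplying a balanced pencil by a contraction preserves balance. This proves the chain representation. For $\ell=0$ it is immediate.

Finally, $V_{\ell+1}=U^\top(V_\ell\otimes I)$ has orthonormal rows. One step decreases $\sum_i\|\psi_\ell(x_i)\|^2$ by the trace of $(I-\Pi)K(I-\Pi)$. This matrix has rank at most $M$ and norm at most $\tau+\eta\le2\tau$. Summing the losses proves (10). ∎

### S3.2 Proof of Proposition 4.2

**Reduction to one degree.** Let $F_\ell$ be the homogeneous part of $F$ of degree $\ell$. Then

$$
\sum_{i\le M}F(x_i)=MF(0)+2\sum_{1\le r\le t/2}\ \sum_{i\le n}F_{2r}(d_i).
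$$

If $|\kappa_r|<|\kappa_{r+1}|$, use $F_{2r}(d_i)=\sum_{k\le q}(x_k^2F)_{2r+2}(d_i)$, where $x_k$ denotes the $k$th coordinate function. Each $x_k^2F$ is a chain of length $t+2$.

After enlarging $t$ and $A$, Lemma S1 therefore reduces the task to estimating $\sum_iF_{2r}(d_i)$ when $|\kappa_r|\ge cp$. Note that $t\le C\log n$. The homogeneous part can be evaluated as

$$
F_{2r}(x)=\frac1{t+1}\sum_{\zeta^{t+1}=1}\zeta^{-2r}F(\zeta x). \tag{S10}
$$

**A Gaussian moment bound.** Let $Z=Z'+\mathrm iZ''$, where $Z'$ and $Z''$ are centered real Gaussian vectors with covariances at most $vI$, and $v\ge1$. For a balanced pencil, $\sum_{k\ge1}Z_k'B_k$ is a Gaussian series whose two variance parameters are at most $v$. Integrating (S1) gives

$$
\mathbb E\Big\|\sum_{k\ge1}Z'_kB_k\Big\|^{2t}\le2M(2vt)^t,
$$

and likewise for $Z''$. For $|\zeta|=1$, the $L^{2t}$ norm of $\|B(\zeta Z/\sqrt t)\|$ is thus at most $4\sqrt v\,(2M)^{1/(2t)}$. Hölder's inequality over the $t$ factors and (S10) give

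$$
\mathbb E|F_{2r}(Z/\sqrt t)|^2\le2M(16v)^t. \tag{S11}
$$

**Summing independent signals.** Let $W_s$ be the sum of $s$ independent copies of $DX$, and put $Q(s)=\mathbb EF_{2r}(W_s/\sqrt t)$. The log moment generating function of $W_s$ is $s$ times (S4). Hence $Q$ is a polynomial of degree at most $r$, with $Q(0)=0$ and

$$
Q'(0)=\frac{(2r-1)!!}{t^r}\,\kappa_r\sum_{i\le n}F_{2r}(d_i).
$$

The prefactor has magnitude at least $cpe^{-t}\ge n^{-C}$, because $(2r-1)!!\ge r!\ge t^re^{-t}$. It therefore suffices to estimate $Q'(0)$ to any prescribed inverse-polynomial accuracy.

Lagrange interpolation at $0,\dots,J$ gives

$$
\Big|Q'(0)-\sum_{s=1}^J\frac{(-1)^{s-1}}s\binom JsQ(s)\Big|\le\sup_{[0,J]}|Q^{(J+1)}|. \tag{S12}
$$

To estimate $Q(s)$, form

$$
Z=Y_1+\dots+Y_s+\mathrm i\sqrt{s\nu}\,g,
$$

with an independent standard Gaussian vector $g$. The combined noise is a circular complex Gaussian, so all its nonconstant holomorphic monomials have mean zero. Thus $F_{2r}(Z/\sqrt t)$ is unbiased for $Q(s)$.

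Given the supports, $W_s$ is Gaussian with covariance $\Sigma_s$, the sum of $d_id_i^\top$ over all activations. Here $\|\mathbb E\Sigma_s\|\le s\lambda$. By (S11), the estimator has second moment at most

$$
2M\,16^t\,\mathbb E\big(\|\Sigma_s\|+s\nu+1\big)^t. \tag{S13}
$$

By (S2) and the inequality $y^t\le(t/\vartheta)^te^{\vartheta y}$,

$$
\mathbb E\|\Sigma_s\|^t\le q\,(t/\vartheta)^t\exp\{(e^\vartheta-1)s\lambda\}. \tag{S14}
$$

**Light load.** Put $s_0=\lfloor n^{\gamma/2}\rfloor$ and $\vartheta=(\gamma/2)\log n$. For $s\le s_0$, the right side of (S14) is at most $n^C$. Applying (S11) to $W_s$ shows that $|Q(s)|\le n^{C_1}$ at every integer in $[0,s_0]$.

Every point of this interval is within $1/2$ of such an integer. By (S3),

$$
\sup_{[0,s_0]}|Q|\le n^{C_1}+\frac{r^2}{s_0}\sup_{[0,s_0]}|Q|,
$$

so the supremum is at most $2n^{C_1}$. Repeated use of (S3) bounds the right side of (S12) by

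$$
2n^{C_1}(2r^2/s_0)^{J+1}.
$$

The constant $C_1$ does not depend on $J$. A sufficiently large constant $J$ therefore makes the bias smaller than any prescribed inverse polynomial. For $s\le J$, the bound (S13) is at most $n^C$, since $L^t\le n^A$. Averaging $n^C$ independent estimates and applying Chebyshev's inequality completes this case.

**Other loads.** Take $J=t$, so that (S12) has no error, and take $\vartheta=1/(1+t\lambda)$. For $s\le t$, (S13) and (S14) bound the second moment by

$$
n^C(L+\lambda+\log n)^{Ct}\le n^{C\chi}.
$$

The interpolation weights have total magnitude at most $2^t\le n^C$. Averaging again proves the claim. ∎

## S4. Proof of Theorem 3.2

**Accuracy of the estimates.** Suppose the first $\ell$ estimates are accurate. By Proposition 4.1, each entry of $K_{\ell+1}$ is $2M/\tau$ times $\sum_iF(x_i)$, for a chain $F$ of length at most $2R+2$. The recursion evaluates $F$ in polynomial time.

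Apply Proposition 4.2 to each entry, with fresh signals and entrywise error $\eta/(M(q+1))$. Induction and a union bound show that all estimates are accurate with probability at least $1-n^{-2}$, at total cost $n^{C\chi}$. We condition on this event.

Let $y_i=\Lambda_R^{-1/2}\psi_R(x_i)$. By (8), for every $v\in\mathbb R^q$,

$$
\Big\|\sum_iy_iy_i^\top-I\Big\|\le\frac\delta3,\qquad
\Big\|T(v)-\sum_i\langle v,x_i\rangle y_iy_i^\top\Big\|\le\frac\delta3\|v\|. \tag{S15}
$$

**Validity.** For a unit vector $v$, we have $0\le\max_i\langle v,x_i\rangle\le1$. So for unit $y$, (S15) gives

$$
\langle v,\widehat x\rangle=y^\top T(v)y\le\max_i\langle v,x_i\rangle+\delta. \tag{S16}
$$

Take $v=\widehat x/\|\widehat x\|$ for a reported vector. Then $\max_i\langle v,x_i\rangle\ge1-\varepsilon^2/2$, so $v$ is within $\varepsilon$ of a signed atom. Inequality (S16) also shows that $\|\widehat x\|\le1+\delta$ for every candidate.

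**An eigenvalue for each informative atom.** Suppose $\mathcal I_j(D)\ge n^{-a}$. Theorem 3.1(1) and Lemma 2.2 give a tensor $\theta$ with $\|\theta\|\le L^R$ and defect at most $\delta$. Set

$$
z=\Lambda_R^{1/2}V_R\theta,\qquad
c_i=\langle z,y_i\rangle=\langle\theta,V_R^\top V_Rw(x_i)^{\otimes R}\rangle .
$$

By (8) and (10), $\|c-e_j\|\le2\delta$. Then (S15) implies $\|z\|\ge1/2$. Define

$$
H(v)=(1+\delta)\langle v,x_j\rangle I-T(v).
$$

By (S16), $H(x_j)\succeq0$. By (S15), $H(g)$ is within $2\delta\|g\|$ of $\sum_i\langle g,x_j-x_i\rangle y_iy_i^\top$. The latter matrix sends $z$ to $\sum_{i\ne j}\langle g,x_j-x_i\rangle c_iy_i$, which has norm at most $6\delta\|g\|$. Consequently,

$$
\|H(g)z\|\le14\delta\|g\|\,\|z\|.
$$

With probability at least $1-n^{-2}$, we have $\|g\|\le n\sqrt q$. On this event $H(g)$ has an eigenvalue in $[-\Gamma,\Gamma]$, where $\Gamma=14\varepsilon^2/n^5$.

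**Spectral averaging.** Unresolved atoms may produce nearby eigenvalues, so we do not rely on a spectral gap. Write $g=sx_j+g_\perp$, where $s\sim\mathcal N(0,1)$ is independent of $g_\perp$. Then $H(g)=sH(x_j)+H(g_\perp)$, and

$$
\frac d{ds}\operatorname{tr}\arctan\frac{H(g)}\Gamma
=\operatorname{tr}\Big[H(x_j)\,\Gamma\big(\Gamma^2I+H(g)^2\big)^{-1}\Big]\ge0.
$$

The integral of this derivative over $s\in\mathbb R$ is at most $\pi M$. Also, $\mathbf 1\{|h|\le\Gamma\}\le2\Gamma^2/(\Gamma^2+h^2)$, and the density of $s$ is at most $(2\pi)^{-1/2}$. Therefore

$$
\mathbb E\operatorname{tr}\big[H(x_j)\,\mathbf 1_{[-\Gamma,\Gamma]}(H(g))\big]\le3\Gamma M.
$$

This trace is nonnegative, so it exceeds $\varepsilon^2/4$ with probability at most $336n^{-4}$.

**Completeness.** The matrices $H(g)$ and $T(g)$ have the same eigenvectors. Outside the exceptional events, some computed eigenvector $y$ has its $H(g)$-eigenvalue in $[-\Gamma,\Gamma]$. It satisfies $y^\top H(x_j)y\le\varepsilon^2/4$, that is,

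$$
\langle x_j,\widehat x\rangle\ge1+\delta-\varepsilon^2/4.
$$

This candidate is accepted. Since $\|\widehat x\|\le1+\delta$, its normalization has inner product at least $1-\varepsilon^2/4$ with $x_j$, and so lies within $\varepsilon$ of $x_j$. A union bound over the atoms gives total failure probability at most $2n^{-2}+336n^{-3}\le1/n$.

**Coarse coverage.** For a unit vector $x$, define vectors in $\mathbb R^M$ by

$$
k_i(x)=\big(1-\|x-x_i\|^2/4\big)^R,\qquad \widetilde k_i(x)=\langle\psi_R(x),\psi_R(x_i)\rangle .
$$

Since $k_i(x)=\langle w(x),w(x_i)\rangle^R$, inequality (10) gives $\|k-\widetilde k\|\le\delta$. Moreover, $\psi_R(x)^\top\Lambda_R\psi_R(x)$ is within $\eta$ of $\|\widetilde k(x)\|^2$.

At a signed atom, $\|k\|\ge1$, so that atom belongs to $\widehat{\mathcal O}$. If $x$ is farther than $\varepsilon_0$ from every signed atom, then $\|k\|^2\le Me^{-R\varepsilon_0^2/2}\le1/16$, so $x\notin\widehat{\mathcal O}$. ∎

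## S5. The Lower Bound and the Geometric Corollary

### S5.1 Proof of Theorem 3.4

Take a minimizer $\dot D$ in (4). Move each atom along the great circle with initial velocity $\dot d_i$, obtaining dictionaries $D_h$ and densities $f_h$. Along this path, $\|\dot D_h\|_F\le1$ and $\|\ddot D_h\|_F\le1$. Differentiating the Gaussian density twice gives

$$
\frac{\ddot f_h}{f_h}(Y)=\mathbb E\Big[\nu^{-2}\langle\xi,\dot D_hX\rangle^2-\nu^{-1}\|\dot D_hX\|^2+\nu^{-1}\langle\xi,\ddot D_hX\rangle\Bigm|Y\Big].
$$

This has bounded second moment, and the score (S6) has bounded fourth moment. Since

$$
\partial_h^2\sqrt{f_h}=\frac{\sqrt{f_h}}2\Big(\frac{\ddot f_h}{f_h}-\frac{\dot f_h^2}{2f_h^2}\Big),
$$

Taylor's formula in $L^2$ yields

$$
\big\|\sqrt{f_h}-\sqrt{f_0}\big\|_{L^2}\le\frac h2\sqrt{\mathcal I_j(D)}+Ch^2.
$$

Take $h=cN^{-1/4}$ with $c\le1$ small enough that the right side is at most $1/(4\sqrt N)$. Squared Hellinger distance is subadditive over products, so the $N$-sample total variation is at most $1/4$. Finally, $\|D_h-D\|_F\le h$, and atom $j$ moves by $2\sin(h\|\dot d_j\|/2)\ge h/(2n)$. ∎

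### S5.2 Proof of Corollary 3.5

Let $r_l=\operatorname{dist}(d_j,E_l)\le1$. Let $v_l$ be the unit vector pointing from the nearest point of $E_l$ to $d_j$. The affine function

$$
h_l(x)=1+\langle v_l,x-d_j\rangle/r_l
$$

vanishes on $E_l$ and equals one at $d_j$. As a linear form in $w(x)$, it has norm at most $4/r_l$. Put

$$
P(x)=\langle w(d_j),w(x)\rangle^{R'}\prod_{l\le m}h_l(x).
$$

Its tensor has order $R=R'+m$ and norm at most $4^mn^A$. It equals one at $d_j$ and vanishes at all the nearby atoms. At every other signed atom its magnitude is at most $4^mn^Ae^{-R'\delta_0^2/4}$.

Choose $R'=\lceil C\log n\rceil$ with $C$ large. Then the tensor norm is at most $L^R$ and the defect is at most $1/n$. Since $L$ is bounded, $L^R\le n^{C}$. Theorem 3.1(2) gives $\mathcal I_j(D)\ge n^{-C}$, and Theorem 3.2 recovers the atom. ∎
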